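# One-Step Synthetic Categorical Data Are Differentially Private Without Added Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The one-step (OASIS) sampler of Awan and Cai reuses a random seed to produce a synthetic sample that nearly reproduces an efficient estimate. To make it differentially private, one first adds noise to the estimate. We ask how much privacy it gives when no noise is added.

We consider smooth models on a fixed finite set, sampled by inversion, with the estimate kept away from the boundary. We prove that the released sample is $(\epsilon,\delta)$-differentially private with $\epsilon$ of order $(\log(1/\delta)/n)^{1/4}$. This order is exact for saturated models, and exact up to a factor $\log n$ in general. The protection comes from the algorithm's own approximation error. The same sample is within $O(n^{-1/2})$ of a real sample in total variation, and no mechanism this accurate can reduce an attacker's advantage by more than a constant factor. Further steps of the algorithm provably weaken the protection.

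**Keywords:** Co-sufficient Sampling, Differential Privacy, Indirect Inference, Bahadur–Kiefer Remainder, Log-linear Models

## 1 Introduction

Let $\underline X$ be a confidential i.i.d. sample of size $n$ from a model $f_\theta$, and let $X_\theta(\underline\omega)$ be a sample simulated from $f_\theta$ with seeds $\underline\omega$. Given an estimate $t=\hat\theta(\underline X)$, the OASIS algorithm of Awan and Cai [2020] computes

$$\underline Z=X_t(\underline\omega),\qquad \theta^*=2t-\hat\theta(\underline Z),\qquad \underline Y=X_{\theta^*}(\underline\omega),$$

and releases $\underline Y$. They show that $\hat\theta(\underline Y)=t+o_p(n^{-1/2})$. This error is negligible for inference. One person, however, changes $t$ by only $O(1/n)$, so the error need not be negligible for an attacker. Does it already hide each individual?

**One-Step Synthetic Data:** Awan and Cai [2020, 2025] treat $\underline Y$ as partially synthetic, in the sense that $t$ is unprotected. They obtain differential privacy (DP) by starting from a private efficient estimator. Such estimators exist because noise of size between $1/n$ and $n^{-1/2}$ hides individuals at no first-order cost [Smith, 2011]. The distributional theorems of Awan and Cai concern idealized conditional samplers and give no rate for OASIS itself.

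**Privacy Without Added Noise:** Sampling randomness is known to give privacy in other settings. Examples include posterior sampling [Wang et al., 2015], Bayesian synthesis of discrete data [Machanavajjhala et al., 2008, Menicucci et al., 2026], and sampling from a fitted distribution [Boedihardjo et al., 2021, Neunhoeffer et al., 2024]. Pierquin et al. [2025] show that hidden seeds can amplify the privacy of a model that is already private. These results use the randomness of fresh draws from a fitted model or posterior. At full sample size, that randomness doubles the variance of estimators under the parametric bootstrap [Awan and Cai, 2020, Proposition 3.6]. OASIS is designed to cancel it, so these arguments do not apply.

**Private Sampling:** Raskhodnikova et al. [2021] study the private release of one draw that is close in total variation to a real draw. For finite alphabets, Cheu and Nayak [2024] release $m$ draws with joint error $\alpha$ from $O(m\log(1/\delta)/(\alpha\epsilon^2))$ records, and they ask what correlated outputs could achieve. Zare Moayedi et al. [2026] treat Gaussian data by conditional resampling.

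**Our Contributions:** For categorical models we prove the following.

1. OASIS with a non-private estimate satisfies worst-case $(\epsilon,\delta)$-DP with $\epsilon\to0$, even for $\delta$ far below $1/n$. We find the order of $\epsilon$ exactly for saturated models and within a factor $\log n$ for the others.
2. After $k$ steps, $\epsilon$ is at least of order $(\log(1/\delta)/n)^{1/2^{k+1}}$.
3. The output of OASIS is at total variation distance of exact order $n^{-1/2}$ from a real sample. This attains a lower bound that holds for every mechanism with the same attacker's advantage.

To our knowledge, this is the first proof that a synthesizer of categorical data with no added noise is at once private, full-size and consistent in total variation. For cell probabilities bounded below, it also gives one answer to the question of Cheu and Nayak: correlated outputs allow $m=n$ with both $\alpha$ and $\epsilon$ tending to zero.

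**Organization:** Section 2 fixes notation. Section 3 describes the mechanism and the source of its privacy. Section 4 states the theorems, Section 5 applies them, and Section 6 discusses their limits. All proofs are in Section 7.

## 2 Background and notation

Records take values in $\mathcal X=\{1,\dots,d+1\}$, and $\theta\in\Theta\subset\mathbb R^p$. The *cut points* are $F_j(\theta)=\sum_{a\le j}f_\theta(a)$, and $F=(F_1,\dots,F_d)$. The *counts* of a sample $\underline X$ are the cumulative counts $x_j=\#\{i:X_i\le j\}$, which form a vector $x\in\mathbb Z^d$. Likewise $z$ and $y$ are the counts of $\underline Z$ and $\underline Y$.

Two datasets in $\mathcal X^n$ are *neighbors* if they differ in one record. A mechanism $M$ is $(\epsilon,\delta)$-DP [Dwork et al., 2006] if, for all neighbors and all events $A$,

$$P(M(\underline X')\in A)\le e^\epsilon P(M(\underline X)\in A)+\delta .$$

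Its *advantage* $\mathrm{Adv}(M)$ is the largest total variation distance between its output laws on two neighbors.

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if the bound holds in both directions. Constants $C,c>0$ may depend on the objects fixed in Section 3, but not on $n$, $\delta$ or the data. All statements are for sufficiently large $n$.

## 3 Methodology

**Assumption 3.1.**

- (R0) The seeds $\omega_i$ are i.i.d. $U(0,1)$ and are not released, and $X_\theta(\omega)=\min\{a:\omega\le F_a(\theta)\}$.
- (R1) $K_0$ and $K$ are compact convex sets with nonempty interior, $K_0\subset\operatorname{int}K$, and $K\subset\operatorname{int}\Theta$. Near $K$, the map $F$ is $C^2$ and every $f_\theta(a)$ is positive.
- (R2) $\hat\theta(\underline X)=g(x/n)$, where $g$ is $C^2$ near $F(K)$ and $g(F(\theta))=\theta$ near $K$.
- (R3) Every cut point moves with the parameter: $\nabla F_j\ne0$ on $K$ for $j=1,\dots,d$.
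- (R4) $\hat\theta$ is efficient at every $\theta\in K$.

Privacy must hold for every dataset, so we keep the input inside $K$. Fix a Lipschitz map $\tilde g:[0,1]^d\to K$ that equals $g$ near $F(K_0)$. One choice is to multiply $g$ by a smooth cutoff and project onto $K$. This clamp is deterministic, and for $\theta\in K_0$ it changes the estimate with exponentially small probability.

**Algorithm 1: the $k$-step mechanism $M_k$**

1. Set $t=\tilde g(x/n)$ and $\theta^{(0)}=t$. Draw $\omega_1,\dots,\omega_n$.
2. For $i=0,\dots,k-1$, set $\theta^{(i+1)}=\operatorname{Proj}_\Theta\{\theta^{(i)}+t-\hat\theta(X_{\theta^{(i)}}(\underline\omega))\}$.
3. Output $X_{\theta^{(k)}}(\underline\omega)$.

Thus $M_0$ is the parametric bootstrap and $M_1$ is OASIS. In general, $M_k$ is the iterative bootstrap [Guerrier et al., 2019] with one simulated sample.

**Example 3.2 (Bernoulli).** Let $d=1$, $F(\theta)=\theta$, $g(u)=u$ and $t=x/n$. OASIS moves the cut point by $\lambda/n$, where $\lambda=x-z$ is of order $\sqrt n$. The number of seeds that it passes is about $|\lambda|$, with conditional variance about $|\lambda|$. Hence, as $t\to\theta\in(0,1)$,

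$$n^{-1/4}(y-x)\xrightarrow{d}\{\theta(1-\theta)\}^{1/4}|N_1|^{1/2}N_2,$$

where $N_1,N_2$ are independent standard normals. This is the law that Kiefer [1967] found for the remainder in the quantile representation of Bahadur [1966]. The error is much smaller than the sampling error and much larger than one record.

Some clamp is necessary. Without it, $x=0$ always gives $y=0$, while $x=1$ gives $y=1$ with probability bounded away from zero.

**Example 3.3 (Normal location).** For $N(\theta,1)$ sampled by inversion, with $\hat\theta$ the sample mean, the mean of $\underline Y$ equals $t$ exactly. There is no privacy. The results below depend on the jumps of $\theta\mapsto X_\theta(\omega)$.

### 3.1 Limitations of conditioning on the first sample

Example 3.2 suggests conditioning on $\underline Z$ and treating the seeds passed as additive noise. Such an argument would prove privacy for the pair $(\underline Z,\underline Y)$, and that pair is not private at any useful $\delta$.

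To see this, consider the event $\{z=x,\ y>x\}$ in Example 3.2. It is impossible for input $x/n$, because $z=x$ forces $\theta^*=t$. For input $(x+1)/n$ it has probability of order $n^{-1/2}$. So the pair needs $\delta\gtrsim n^{-1/2}$ for every finite $\epsilon$.

To reach $\delta\le1/n$, we must use the fact that $\underline Z$ is hidden. We show that an output produced by a run with little noise can also be produced, with comparable probability, by runs with much more noise.

## 4 Main results

### 4.1 Privacy results

Let $\kappa_n=1$ if $p=d$, and $\kappa_n=\log n$ otherwise.

**Theorem 4.1.** *Assume (R0)–(R3), and let $\exp(-n^{1/8})\le\delta\le1/n$. Then $M_1$ is $(\epsilon,\delta)$-DP with*

$$\epsilon=C\kappa_n\left(\frac{\log(1/\delta)}{n}\right)^{1/4}.$$

*Moreover, $\mathrm{Adv}(M_1)\le Cn^{-1/4}$.*

The next theorem shows that the exponent $1/4$ cannot be improved, and that a more accurate solution of the indirect inference equation costs privacy.

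**Theorem 4.2.** *Assume (R0)–(R2), fix $k\ge0$, and let $\exp(-n^{1/8})\le\delta\le1/n$. If $M_k$ is $(\epsilon,\delta)$-DP, then*

$$\epsilon\ge c_k\left(\frac{\log(1/\delta)}{n}\right)^{1/2^{k+1}}.$$

### 4.2 Distributional results and optimality

For a mechanism $M:\mathcal X^n\to\mathcal X^n$, let $\mathrm{Err}(M)$ be the supremum over $\theta\in K_0$ of the total variation distance between the laws of $\underline X\sim f_\theta^n$ and $M(\underline X)$.

**Theorem 4.3.** *Under (R0)–(R4), $\mathrm{Err}(M_1)\le Cn^{-1/2}$.*

In particular, any test or confidence set applied to the synthetic data has its real-data error probabilities up to $O(n^{-1/2})$ under the model.

**Theorem 4.4.** *Assume (R1)–(R2), and let $0<\eta\le1/2$. Every mechanism with $\mathrm{Adv}(M)\le\eta$ satisfies*

$$\mathrm{Err}(M)\ge c\min\left\{1,\frac1{n\eta^2}\right\}.$$

Theorems 4.1, 4.3 and 4.4 together give the following, with no logarithmic loss.

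**Corollary 4.5.** *Under (R0)–(R4), $\mathrm{Adv}(M_1)\asymp n^{-1/4}$ and $\mathrm{Err}(M_1)\asymp n^{-1/2}$. Every sequence of mechanisms with $\mathrm{Err}=O(n^{-1/2})$ has advantage at least of order $n^{-1/4}$.*

## 5 Examples

### 5.1 Saturated multinomial model

Take $\theta=(f(1),\dots,f(d))$, estimated by the cell frequencies. Let $K$ consist of the laws whose cell probabilities are all at least a fixed $a\in(0,1/(d+1))$, and let $\tilde g$ project the frequencies onto $K$. Then (R1)–(R4) hold with $p=d$. The smallest valid $\epsilon$ for OASIS therefore has exact order $(\log(1/\delta)/n)^{1/4}$.

### 5.2 Log-linear model

Take a log-linear model in a minimal natural parametrization, with the maximum likelihood estimator and $K$ any ball. Conditions (R1), (R2) and (R4) are standard properties of exponential families.

Suppose that the cells are in lexicographic order and that the model contains the main effect of the first variable. The indicator of that variable's first level has the form $1\{X\le i\}$ with $1\le i\le d$. The derivative of $F_j$ in the corresponding direction is

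$$\operatorname{Cov}(1\{X\le j\},1\{X\le i\})=F_{\min(i,j)}(1-F_{\max(i,j)})>0 .$$

So (R3) holds as well. This covers the seat-belt model of Awan and Cai [2020, Section 5.2], which they use as an example of partially synthetic data.

## 6 Discussion

For categorical data, stopping after one step gives an optimal balance between privacy and accuracy, up to constants. The approximation error of OASIS acts as a privacy mechanism, and further steps shrink it.

The results are asymptotic. The number of cells is fixed, cell probabilities are bounded below, and we have not computed the constants, so the theorems do not certify a numerical $\epsilon$ for a given table. They require inversion sampling with secret seeds, and they do not automatically transfer to a library sampler called twice with one numerical seed.

We have not determined whether the factor $\log n$ is needed when $p<d$, or whether Theorem 4.2 is sharp for $k\ge2$. It would also be interesting to know whether continuous models gain the same protection from samplers that jump as $\theta$ varies, such as rejection samplers.

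## References

- J. Awan and Z. Cai. Approximate co-sufficient sampling for goodness-of-fit tests and synthetic data. arXiv:2006.02397, 2020.
- J. Awan and Z. Cai. One step to efficient synthetic data. *Statistica Sinica*, doi:10.5705/ss.202022.0274, 2025.
- R. R. Bahadur. A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37:577–580, 1966.
- A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95:473–480, 1984.
- M. Boedihardjo, T. Strohmer, and R. Vershynin. Private sampling: a noiseless approach for generating differentially private synthetic data. arXiv:2109.14839, 2021.
- T. T. Cai, Y. Wang, and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv preprint, 2023.
- A. Cheu and D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512, 2024.
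- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: privacy via distributed noise generation. In *EUROCRYPT*, 2006.
- S. Guerrier, E. Dupuis-Lozeron, Y. Ma, and M.-P. Victoria-Feser. Simulation-based bias correction methods for complex models. *Journal of the American Statistical Association*, 114:146–157, 2019.
- M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.
- J. Kiefer. On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics*, 38:1323–1342, 1967.
- A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke, and L. Vilhuber. Privacy: theory meets practice on the map. In *ICDE*, 2008.
- M. C. Menicucci, M. Beraha, S. Favaro, and R. Lazzarini. Bayesian nonparametric privacy-preserving synthetic data generation: I. Discrete data. arXiv:2606.26073, 2026.
- M. Neunhoeffer, J. Latner, and J. Drechsler. On the formal privacy guarantees of synthetic data. NBER conference paper, 2024.
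- C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard. Privacy amplification through synthetic data: insights from linear regression. In *ICML*, 2025.
- S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. In *NeurIPS*, 2021.
- A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. In *STOC*, 2011.
- Y.-X. Wang, S. Fienberg, and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. In *ICML*, 2015.
- R. Zare Moayedi, M. H. Yassaee, and J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146, 2026.

## 7 Supplementary materials

### 7.1 Background on differential privacy

We use three standard consequences of the definitions. An $(\epsilon,\delta)$-DP mechanism has advantage at most $\epsilon+\delta$. If two datasets differ in $m$ records, their output laws $Q,Q'$ are within $m\,\mathrm{Adv}(M)$ in total variation. For such datasets, $(\epsilon,\delta)$-DP also gives

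$$Q'(A)\le e^{m\epsilon}\{Q(A)+m\delta\}.\tag{1}$$

The proof of Theorem 4.2 uses (1) in the manner of the packing arguments of Hardt and Talwar [2010]. The first half of the proof of Theorem 4.4 is related in spirit to the score attack of Cai et al. [2023].

The output of $M_1$ is exchangeable, so given its counts $y$ it is a uniformly random arrangement. It therefore suffices to study the law of $y$.

### 7.2 Proofs and technical lemmas

Put $L=\sqrt{\log(1/\delta)}$ and $S=\sqrt n/L$. The range of $\delta$ gives

$$L^2\ge\log n,\qquad S\ge L^7,\qquad L^{3/2}n^{1/4}=o(S).\tag{2}$$

For $t\in K$, let $B$ be the $d\times p$ Jacobian of $F$ at $t$, and let $G$ be the $p\times d$ Jacobian of $g$ at $F(t)$. By (R2), $GB=I_p$, so $\Pi=BG$ is a projection of rank $p$. These matrices are uniformly bounded. Under (R3), the rows of $B$ are bounded away from zero.

**Lemma 7.1.** *With probability at least $1-\delta$, every interval $I\subset[0,1]$ satisfies*

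$$\big|\#\{i:\omega_i\in I\}-n|I|\big|\lesssim L\sqrt{n|I|}+L^2 .$$

*Proof.* By Bernstein's inequality, the bound fails for a given interval with probability at most $2\delta^4$. There are at most $n^2$ intervals with endpoints in $\mathbb Z/n$, and $2n^2\delta^4\le\delta$. Any other interval lies between two such intervals (the inner one possibly empty) whose lengths are within $2/n$ of its own. ∎

*Proof of Theorem 4.2.* Let $z^{(i)}$ be the counts of $X_{\theta^{(i)}}(\underline\omega)$, and let $e_i=n\{t-g(z^{(i)}/n)\}$. We claim that on the event of Lemma 7.1,

$$|e_i|\lesssim h_i:=L^2(n/L^2)^{1/2^{i+1}},\qquad i\le k .$$

For $i=0$ this follows from $z^{(0)}-nF(t)=O(L\sqrt n)$. Suppose that it holds up to $i$. Then the projection is inactive and $\theta^{(i+1)}-\theta^{(i)}=e_i/n$. Both parameters are within $O(1/S)$ of $t$, and both normalized count vectors are within $O(1/S)$ of $F(t)$. Lemma 7.1 and Taylor expansion, with $|e_i|/S\lesssim L^2$, give

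$$z^{(i+1)}-z^{(i)}=Be_i+O(L|e_i|^{1/2}+L^2),\qquad e_{i+1}=e_i-GBe_i+O(L|e_i|^{1/2}+L^2).$$

Since $GB=I_p$, the claim follows.

Now fix $\theta\in K_0$ and a dataset with counts $nF(\theta)+O(1)$. Some column $j$ of $G$ at $\theta$ is nonzero. Moving $m=o(n)$ records from category $j+1$ to category $j$ therefore changes $t$ by at least $cm/n$.

Take $m=\lceil Ch_k\rceil$ with $C$ large. By the claim, some event has probability at least $1-\delta$ for one dataset and at most $\delta$ for the other. Then (1) gives $1-\delta\le e^{m\epsilon}(m+1)\delta$. Since $m\lesssim n^{9/16}$ and $\delta\le1/n$, we get $m\epsilon\ge L^2/3$. Hence $\epsilon\gtrsim L^2/h_k$. ∎

For $\nu\in\mathbb Z$ and $\lambda\in\mathbb R$, let $\rho(\nu,\lambda)$ be the probability that $\operatorname{sgn}(\lambda)$ times a Poisson$(|\lambda|)$ variable equals $\nu$. For real $\lambda,r$, define

$$\ell=1+|\lambda|+|r|,\qquad E(\lambda,r)=\ell^{-1/2}e^{-r^2/(2\ell)},\qquad D(\lambda,r)=\frac{1+|r|}{\ell}.$$

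**Lemma 7.2.** *With $r=\nu-\lambda$ in parts 2–4, the following hold.*

1. *$\log E$ and $\log D$ are Lipschitz on $\mathbb R^2$.*
2. *$\sum_\nu(1+|r|)^qE\lesssim(1+|\lambda|)^{q/2}$ for $q=0,1,2$.*
3. *$\rho\lesssim E$. Also $\rho$ is continuous in $\lambda$, and $|\partial_\lambda\rho|\lesssim DE$ for $\lambda\ne0$.*
4. *If $|\lambda|\ge1$, $|r|\le|\lambda|/2$ and $|r|^3\le\lambda^2$, then $\rho\gtrsim|\lambda|^{-1/2}e^{-r^2/(2|\lambda|)}$.*

*Parts 1 and 2 remain true if $2\ell$ in the definition of $E$ is replaced by $8\ell$ or $16\ell$.*

*Proof.* Part 1 follows by differentiation, since $\ell\ge1+|r|$. For part 2, split the sum at $|r|=1+|\lambda|$. Below this point $\ell\asymp1+|\lambda|$ and the sum is Gaussian. Above it $E\le e^{-c|r|}$.

For parts 3 and 4 we may take $\lambda>0$ and $\nu\ge0$, as the other cases are symmetric or trivial. Stirling's formula gives $\rho\asymp(1+\nu)^{-1/2}e^{-H}$, where $H=\nu\log(\nu/\lambda)-\nu+\lambda$. Since $\partial_\nu^2H=1/\nu$,

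$$\frac{r^2}{2\max(\nu,\lambda)}\le H\le\frac{r^2}{2\min(\nu,\lambda)} .$$

Under the hypotheses of part 4, the right side is at most $r^2/(2\lambda)+|r|^3/\lambda^2$. This proves part 4.

If $\nu\ge\lambda/2$, then $\ell\le3(1+\nu)$, so $\rho\lesssim E$. If $\nu<\lambda/2$, then $3\lambda/2\le\ell\le1+2\lambda$. So $H-r^2/(2\ell)\ge\lambda/24$, and again $\rho\lesssim E$.

If $\nu\le\lambda$, use $\partial_\lambda\rho=\rho\,r/\lambda$ and $|r|/\lambda\le2D$. If $\nu>\lambda$, use $\partial_\lambda\rho=\rho(\nu-1,\lambda)\,r/\nu$, together with $r/\nu\le2D$ and part 1. ∎

For the next three lemmas, fix $t,t'\in K$ with $|t-t'|\lesssim1/n$, as holds for the inputs from two neighbors. Let $w_t(z,y)$ be the joint mass function of the counts of $(\underline Z,\underline Y)$ for input $t$. Call a vector *central* if it is within $O(L\sqrt n)$ of $nF(t)$. For central $z,y$, define

$$\lambda(z)=n\{F(2t-g(z/n))-F(t)\},\qquad r(z)=y-z-\lambda(z).$$

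Write $\ell_j,E_j,D_j$ for the values of $\ell,E,D$ at $(\lambda_j,r_j)$. On central vectors the Jacobian of $\lambda$ is $-\Pi+O(1/S)$. Hence, for fixed $y$,

$$\begin{aligned}\lambda(z')-\lambda(z)&=-\Pi(z'-z)+O(|z'-z|/S),\\ r(z')-r(z)&=-(I-\Pi)(z'-z)+O(|z'-z|/S).\end{aligned}\tag{3}$$

Call $(z,y)$ *good* if $|z-nF(t)|\le A_0L\sqrt n$ and $|r_j|\le A_0L\sqrt{\ell_j}$ for all $j$. Replacing $t$ by $t'$ changes $\lambda$ and $r$ by $O(1)$. So, by Lemma 7.1, we can fix the constant $A_0$ such that good pairs have $w_{t'}$-probability at least $1-\delta$. For good pairs, $y$ is central, $\ell_j\lesssim L\sqrt n$, and $|r|\lesssim L^{3/2}n^{1/4}=o(S)$.

**Lemma 7.3.** *For central integer vectors,*

$$w_t(z,y)=\Xi_t(z,y)\prod_{j=1}^d\rho(y_j-z_j,\lambda_j(z)),$$

*where $\log\Xi_t(z,y)$ is $O(1/S)$-Lipschitz in $(z,y,nt)$. Consequently,*

$$|w_{t'}(z,y)-w_t(z,y)|\lesssim h(z,y):=\Xi_t(z,y)\Big(\prod_jE_j\Big)\Big(\frac1S+\sum_jD_j\Big).$$

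*Proof.* The vector $z$ determines $\theta^*=2t-g(z/n)$, and the projection is inactive. The cut points at $t$ and $\theta^*$ divide $[0,1]$ into $d$ short intervals, of lengths $|\lambda_j|/n$, and $d+1$ long intervals, of lengths $\mu_a/n$. Here

$$\mu_a=n\min\{F_a(t),F_a(\theta^*)\}-n\max\{F_{a-1}(t),F_{a-1}(\theta^*)\}.$$

If some nonzero $y_j-z_j$ does not have the sign of $\lambda_j$, both sides of the identity vanish. Otherwise $(z,y)$ occurs exactly when the short intervals contain $|y_j-z_j|$ seeds and the long intervals contain

$$k_a=\min(z_a,y_a)-\max(z_{a-1},y_{a-1})$$

seeds, where $z_0=y_0=0$ and $z_{d+1}=y_{d+1}=n$. A multinomial vector is a vector of independent Poisson variables conditioned on its total. So the identity holds with $\Xi_t=\prod_a\rho(k_a,\mu_a)/\rho(n,n)$.

Both $k_a$ and $\mu_a$ equal $nf_t(a)+O(L\sqrt n)$, and both are $O(1)$-Lipschitz in $(z,y,nt)$. In this range, $\partial_\mu\log\rho(k,\mu)=(k-\mu)/\mu$ and $\log\{\rho(k+1,\mu)/\rho(k,\mu)\}=\log\{\mu/(k+1)\}$ are $O(1/S)$. This proves the Lipschitz bound. The last assertion follows by changing one factor at a time and using parts 1 and 3 of Lemma 7.2. ∎

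Our goal is to bound the sum of $h(z,y)$ over good $z$ by a small multiple of $\sum_zw_t(z,y)$, for each $y$. A termwise bound fails when some $\ell_j$ is small. We therefore compare each $z$ with a whole set of other first samples. For $z_0\in\mathbb R^d$, define the *tube*

$$T(z_0)=\{z\in\mathbb Z^d:\ |\Pi(z-z_0)|\le S,\ |(I-\Pi)(z-z_0)|\le\sqrt S\}.$$

Every tube has cardinality of order $N:=S^{(d+p)/2}$. Let $\phi_j=(S/\ell_j)^{1/2}e^{-r_j^2/(8\ell_j)}$ if $\ell_j\le S$, and $\phi_j=1$ otherwise. Put

$$\Phi(z,y)=\Big(\prod_j\phi_j\Big)\Big(S^{-1/2}+\sum_{j:\,\ell_j\le S}D_j\Big).$$

**Lemma 7.4.** *For every good $(z,y)$ there are $R\ge S$ and $v\in\mathbb R^p$ with $|v|\lesssim R$ such that*

$$h(z,y)\lesssim e^{-R/S}\,\Phi(z,y)\,w_t(z',y)\qquad\text{for all }z'\in T(z-Bv).$$

*Proof.* Let $\Gamma>1$ be a constant to be chosen. Until it is chosen, no implied constant depends on it.

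*Choice of $R$.* Put $u_j=Sr_j^2/\ell_j^2$. For some $i\in\{0,\dots,d\}$, the interval $(\Gamma^i,\Gamma^{i+1}]$ contains no $u_j$. Let $R$ be the maximum of $S$ and those $\ell_j$ for which $u_j>\Gamma^{i+1}$. Then $R\lesssim L\sqrt n$. Call $j$ *active* if $\ell_j\le R$, and let $Q=\sum_{j\text{ active}}r_j^2/\ell_j$. We have

$$u_j\le\Gamma^i\ \text{ for inactive }j,\qquad Q\ge\Gamma^{i+1}(R/S-1).\tag{4}$$

The second inequality is trivial if $R=S$. Otherwise, the index that defines $R$ contributes $u_jR/S$ to $Q$.

*Choice of $v$.* By (R3), each set $\{v:|\lambda_j+(Bv)_j|<10R\}$ is a slab of width $O(R)$. By volume, $d$ such slabs cannot cover a ball of radius $CR$ when $C$ is large. Choose $v$ in this ball and outside all the slabs.

Let $z'\in T(z-Bv)$, and write $\lambda'=\lambda(z')$ and $r'=r(z')$. Then $|z'-z|\lesssim R$, so $z'$ is central. By (3), and because $R/S\lesssim L^2\le\sqrt S$,

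$$|\lambda'_j|\ge8R,\qquad|\lambda'-\lambda|\lesssim R,\qquad|r'-r|\lesssim\sqrt S .$$

Since $\ell_j-|\lambda_j|\le S$, it follows that $\big||\lambda'_j|-\ell_j\big|\lesssim R$ and $|\lambda'_j|\asymp\max(\ell_j,R)$. In particular, $|r'_j|\lesssim L|\lambda'_j|^{1/2}$ and $|\lambda'_j|\ge L^7$. So part 4 of Lemma 7.2 applies at $z'$.

*Comparison.* For active $j$,

$$\frac{r_j'^2}{2|\lambda'_j|}\le\frac{2r_j^2+CS}{16R}\le\frac{r_j^2}{8\ell_j}+C .$$

For inactive $j$, (4) gives

$$\frac{r_j'^2}{2|\lambda'_j|}\le\frac{r_j^2}{2\ell_j}+C\frac{Rr_j^2}{\ell_j^2}+C\frac{|r_j|\sqrt S+S}{\ell_j}\le\frac{r_j^2}{2\ell_j}+C\Gamma^i\frac RS .$$

Also $|\lambda'_j|\lesssim\max(\ell_j,S)R/S$, and $\Xi_t(z',y)\ge\Xi_t(z,y)e^{-CR/S}$ by Lemma 7.3. Therefore, for a constant $C_1$ independent of $\Gamma$,

$$w_t(z',y)\ge\Xi_t(z,y)\Big(\prod_j\max(\ell_j,S)^{-1/2}\Big)\exp\Big\{-\sum_j\frac{r_j^2}{2\ell_j}+\frac{3Q}8-C_1\Gamma^i\frac RS\Big\}.$$

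Now take $\Gamma=8(C_1+1)$. By (4), $Q/8\ge(C_1\Gamma^i+1)R/S-C$. Hence

$$\frac{h(z,y)}{w_t(z',y)}\lesssim e^{-R/S}e^{-Q/4}\Big(\prod_{j:\,\ell_j\le S}(S/\ell_j)^{1/2}\Big)\Big(\frac1S+\sum_jD_j\Big).$$

Every $j$ with $\ell_j\le S$ is active, so one factor $e^{-Q/8}$ supplies the exponentials in the $\phi_j$. It remains to bound the terms $D_j$ with $\ell_j>S$. If $j$ is active, then $D_je^{-Q/8}\lesssim\ell_j^{-1/2}\le S^{-1/2}$. If $j$ is inactive, then $D_j\lesssim S^{-1/2}$ by (4). ∎

**Lemma 7.5.** *For every $y$ and every tube $T$, the sum of $\Phi(z,y)$ over $z\in T$ with $(z,y)$ good is $O(\kappa_nNS^{-1/2})$.*

*Proof.* We first choose coordinates on the tube. The principal $p\times p$ minors of a projection of rank $p$ sum to one. So some index set $J$ of size $p$ has $|\det\Pi_{JJ}|\gtrsim1$. Since $\Pi_{JJ}=B_JG_J$, with $B_J$ the rows and $G_J$ the columns indexed by $J$, both factors have bounded inverses.

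It follows that the linear map

$$\xi\mapsto\big((\Pi\xi)_J,\ ((I-\Pi)\xi)_{J^c}\big)$$

has a bounded inverse. Indeed, its first component equals $B_JG\xi$, which determines $\Pi\xi$. Its second component determines $\zeta=(I-\Pi)\xi$, because $G\zeta=0$.

Within a tube, the errors in (3) are $O(1)$. Label each good $z\in T$ by the integer parts $s$ of $\lambda_J$ and $u$ of $r_{J^c}$. These labels have three properties.

- Each label $(s,u)$ is used $O(1)$ times.
- The vector $s$ lies in a box of side $O(S)$, and $u$ lies in a box of side $O(\sqrt S)$.
- We have $\lambda_j=b_j(s)+O(1)$, where $b$ is affine with linear part $BB_J^{-1}$, and $b_j(s)=s_j$ for $j\in J$.

By (R3), each $b_j$ has a coefficient bounded away from zero. Put $m_j=\min(1+|b_j(s)|,S)$.

Let $\tilde\phi_j\ge\phi_j$ be defined like $\phi_j$, with 16 in place of 8. If $\ell_j\le S$, then $\phi_jD_j\lesssim\tilde\phi_jm_j^{-1/2}$. So $\Phi\lesssim(\prod_j\tilde\phi_j)\sum_lm_l^{-1/2}$.

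For $j\in J$, use $\tilde\phi_j\lesssim(S/m_j)^{1/2}$. For $j\notin J$, use $\tilde\phi_j\lesssim1+\sqrt S\,\tilde E(b_j(s),u_j)$, where $\tilde E$ has $16\ell$ in place of $2\ell$. By Lemma 7.2, this bound sums over $u_j$ to $O(\sqrt S)$. Thus

$$\sum_z\Phi\lesssim S^{d/2}\sum_{l=1}^d\sum_sm_l^{-1/2}\prod_{j\in J}m_j^{-1/2}.$$

For each $l$, sum first over a coordinate $s_j$ whose coefficient in $b_l$ is bounded away from zero. By Cauchy–Schwarz, $\sum_{s_j}(m_jm_l)^{-1/2}\lesssim\log S$. Each of the other $p-1$ coordinates contributes $O(\sqrt S)$. The total is $O(NS^{-1/2}\log S)$, which proves the lemma when $p<d$.

If $p=d$, then $\Pi=I$, so $r$ is constant on the tube up to $O(1)$. By part 1 of Lemma 7.2, we may treat it as constant and compare sums with integrals. Each factor $\phi_j$ sums over $s_j$ to $O(S)$. Each factor $\phi_jD_j1\{\ell_j\le S\}$ sums to at most

$$C\sqrt S\int_1^\infty(1+|r_j|)\,\ell^{-3/2}e^{-r_j^2/(8\ell)}\,d\ell\lesssim\sqrt S,$$

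uniformly in $r_j$. The total is $O(S^{d-1/2})=O(NS^{-1/2})$. ∎

*Proof of Theorem 4.1.* Fix $y$. Average Lemma 7.4 over the tube and sum over good $z$ to get

$$\sum_{z\text{ good}}h(z,y)\lesssim\frac1N\sum_{z'}w_t(z',y)\sum_{z\text{ good}:\ z'\in T(z-Bv(z))}e^{-R(z)/S}\,\Phi(z,y).$$

Fix $z'$ and an integer $q\ge1$. The points $z$ in the inner sum with $q\le R(z)/S<q+1$ satisfy $|\Pi(z-z')|\lesssim qS$ and $|(I-\Pi)(z-z')|\le\sqrt S$. They are therefore covered by $O(q^p)$ tubes. Since $\sum_qq^pe^{-q}<\infty$, Lemmas 7.3 and 7.5 give

$$\sum_{z\text{ good}}|w_{t'}(z,y)-w_t(z,y)|\le\epsilon\sum_{z'}w_t(z',y),\qquad\epsilon=C\kappa_nS^{-1/2}.$$

Summing over $y\in A$ yields $P_{t'}(y\in A)\le(1+\epsilon)P_t(y\in A)+\delta$. Since $S^{-1/2}=(\log(1/\delta)/n)^{1/4}$, this proves the first assertion.

For the advantage, take $\delta=1/n$, and let $(z,y)$ be good. By Chebyshev's inequality, the Poisson factors in Lemma 7.3 give mass at least $1/2$ to the vectors $y'$ within $S$ of $z+\lambda$. For these vectors $\Xi_t(z,y')\asymp\Xi_t(z,y)$. Hence $\Xi_t(z,y)\lesssim P_t(z)$. Part 2 of Lemma 7.2 now bounds the total variation distance between the two output laws by

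$$\delta+C\sum_{(z,y)\text{ good}}h(z,y)\lesssim\frac1S+\sum_j\mathbb E_t\big[(1+|\lambda_j(z)|)^{-1/2};\ z\text{ central}\big].$$

For central $z$, we have $\lambda_j=-(\Pi(z-nF(t)))_j+O(L^2)$. Row $j$ of $\Pi$ is bounded away from zero, because $\Pi B=B$. The Berry–Esseen theorem then gives $P_t(|\lambda_j|\le s,\ z\text{ central})\lesssim(s+L^2)/\sqrt n$ for all $s\ge0$. So each expectation is $O(n^{-1/4})$. ∎

*Proof of Theorem 4.3.* Fix the true $\theta\in K_0$, and evaluate $B,G,\Pi$ at $\theta$. Both samples are exchangeable, so it suffices to compare the laws of $x$ and $y$. A bar denotes centering, as in $\bar x=x-nF(\theta)$. Let $\Sigma$ be the covariance matrix of $(1\{X_1\le j\})_{j\le d}$, and let $\gamma$ be the $N(0,n\Sigma)$ density.

The Fisher information is $B^\top\Sigma^{-1}B$, and $\hat\theta$ has asymptotic covariance $G\Sigma G^\top$. By (R4) and the equality case of the Gauss–Markov theorem, $\Pi$ is an orthogonal projection for the inner product given by $\Sigma^{-1}$.

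Put $v=x-z$ and $\nu=y-z$. We will bound the joint mass function of $(v,y)$ from below.

*Step 1: Poisson approximation.* Work on the event $|\bar x|+|\bar z|\le\sqrt n\log^2n$, which fails with probability $o(n^{-1/2})$. On it, the clamp and the projection are inactive. Given $(x,z)$, the seeds in each category of $\underline Z$ are independent and uniform on that category's interval. The number that leave the category is binomial, with success probability $O(|v|/n)$, and it is split independently between the two ends.

The laws $\mathrm{Bin}(m,q)$ and $\mathrm{Poisson}(mq)$ are within $q$ in total variation [Barbour and Hall, 1984]. So, at a total cost of $O(n^{-1/2})$, we may give $\nu$ the conditional mass function $\prod_j\rho(\nu_j,\tilde\lambda_j(v,z))$, where

$$\tilde\lambda_j=\lambda_j^+\alpha_{j+1}-\lambda_j^-\alpha_j,\qquad\alpha_a=\frac{z_a-z_{a-1}}{nf_t(a)},\qquad t=g\Big(\frac{z+v}n\Big).$$

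Let $\pi(v,y)$ be the resulting mass function of $(v,y)$.

*Step 2: the Gaussian factor.* Fix $(v,y)$ with $W:=1+(|v|+|\bar y|)/\sqrt n\le\log n$. Write $O^*(a)$ for a quantity bounded by $CW^Ca$. The mass $\pi(v,y)$ is a sum over $\nu$, with $z=y-\nu$ and $x=z+v$. We keep only the terms with $|\xi|\le n^{1/3}$, where $\xi=\nu-\Pi v$.

We have $nF(t)-nF(\theta)=\Pi\bar x+O^*(1)$. Stirling's formula for the two multinomial laws gives

$$P(x,z)=\gamma(\bar x)\,\gamma(\bar z-\Pi\bar x)\{1+O^*(n^{-1/2})\}.$$

At $\xi=0$, the two arguments are $\bar y+(I-\Pi)v$ and $(I-\Pi)\bar y-\Pi v$. By orthogonality, the product of the two densities is then

$$\pi_0(v,y):=\gamma(\bar y)\,\gamma(v+(I-\Pi)\bar y).$$

Expanding in $\xi$ gives, for a vector $\beta=O^*(n^{-1/2})$ that does not depend on $\nu$,

$$P(x,z)=\pi_0(v,y)\{1+\beta^\top\xi+O^*(n^{-1/2}+|\xi|^2/n)\}.\tag{5}$$

*Step 3: the Poisson factor.* At fixed $v$, the Jacobian of $\lambda$ in $z$ is

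$$F'(\theta^*)\{2g'(x/n)-g'(z/n)\}-F'(t)g'(x/n)=O(|v|/n).$$

Also $\alpha_a=1+O^*(n^{-1/2})$, with gradient $O(1/n)$. Hence $\tilde\lambda=\Pi v+O^*(1)$, and $\tilde\lambda$ is $O^*(n^{-1/2})$-Lipschitz in $z$.

Let $\lambda^0=\tilde\lambda(v,y-\Pi v)$, which does not depend on $\nu$. Then $|\tilde\lambda-\lambda^0|=O^*(|\xi|/\sqrt n)=o(1)$. By Lemma 7.2, replacing $\tilde\lambda$ by $\lambda^0$ changes the product of Poisson factors by at most

$$O^*(n^{-1/2})\,(1+|r|)\Big(\sum_jD_j\Big)\prod_jE_j,$$

evaluated at $\lambda^0$ and $r=\nu-\lambda^0$. Since $\lambda^0=O^*(\sqrt n)$, part 2 of that lemma bounds the sum of these changes over $\nu$ by

$$O^*(n^{-1/4})\sum_j(1+|(\Pi v)_j|)^{-1/2}.$$

Under the law $\prod_j\rho(\nu_j,\lambda_j^0)$, we have $\mathbb E\xi=O^*(1)$ and $\mathbb E|\xi|^2=O^*(\sqrt n)$. The probability that $|\xi|>n^{1/3}$ is smaller than any power of $1/n$. Summing (5) over $\nu$ therefore gives

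$$\pi(v,y)\ge\pi_0(v,y)\Big\{1-O^*(n^{-1/2})-O^*(n^{-1/4})\sum_j(1+|(\Pi v)_j|)^{-1/2}\Big\}.$$

*Step 4: summation.* The function $\pi_0$ is a nondegenerate Gaussian density at scale $\sqrt n$, and the rows of $\Pi$ are bounded away from zero. Hence

$$\sum_{v,y}\pi_0W^C\lesssim1,\qquad\sum_{v,y}\pi_0W^C(1+|(\Pi v)_j|)^{-1/2}\lesssim n^{-1/4},$$

and the region $W>\log n$ has mass $o(n^{-1/2})$. So $\sum_{v,y}(\pi_0-\pi)^+\lesssim n^{-1/2}$.

Finally, $\sum_v\pi_0(v,y)=\gamma(\bar y)\{1+O(n^{-1/2})\}$, and $\sum_y|\gamma(\bar y)-P(x=y)|\lesssim n^{-1/2}$ by Stirling's formula. Thus $\sum_y\{P(x=y)-\sum_v\pi(v,y)\}^+\lesssim n^{-1/2}$. Together with Step 1, this proves the theorem. ∎

*Proof of Theorem 4.4.* Randomly permuting the input leaves $\mathrm{Err}$ unchanged and does not increase $\mathrm{Adv}$. So we may assume that the output law depends only on $x$. Put $\alpha=\mathrm{Err}(M)$.

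We first show that the output must track the input. Fix $\theta\in\operatorname{int}K_0$ and a small $h\ne0$ in $\mathbb R^p$. Let $\Lambda(x)$ be the likelihood ratio of $\theta+h/\sqrt n$ to $\theta$, and let $\psi$ be $\Lambda$ clipped to $[1/2,2]$. For $s\in[1/2,2]$, the definition of $\alpha$ at the two parameters gives

$$\mathbb E_\theta\big[(\Lambda(x)-s)(1\{\Lambda(x)>s\}-1\{\Lambda(y)>s\})\big]\le(1+s)\alpha\le3\alpha .$$

The integral over $s\in[1/2,2]$ of the expression inside the expectation is

$$\int_{\psi(y)}^{\psi(x)}(\Lambda(x)-s)\,ds\ge\tfrac12(\psi(x)-\psi(y))^2 .$$

So $V(x):=\mathbb E[(\psi(y)-\psi(x))^2\mid x]$ satisfies $\mathbb E_\theta V(x)\le9\alpha$.

We next show that privacy limits this tracking. The function $\log\Lambda$ is affine in $x$, with gradient $\{b+o(1)\}/\sqrt n$, where $b=\Sigma^{-1}Bh\ne0$. At $x=nF(\theta)$ its value is $O(|h|^2)$. So for small enough $h$, we have $\psi=\Lambda$ whenever $|\bar x|\le2\sqrt n$.

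Choose $j$ with $b_j\ne0$, and put $m=\lfloor\min\{1/(2\eta),\sqrt n\}\rfloor\ge1$. For $|\bar x|\le\sqrt n$, let $x'$ be obtained by moving $m$ records from category $j+1$ to category $j$. Then $|\psi(x')-\psi(x)|\gtrsim m/\sqrt n$, while the two output laws are within $m\eta\le1/2$ in total variation. Hence $V(x)+V(x')\gtrsim m^2/n$.

The map $x\mapsto x'$ is injective, $P_\theta(x')\asymp P_\theta(x)$ by Stirling's formula, and $P_\theta(|\bar x|\le\sqrt n)\gtrsim1$. Summing over $x$ gives $\alpha\gtrsim m^2/n\gtrsim\min\{1,1/(n\eta^2)\}$. ∎
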